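\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CI}{\c{C}avdar and I\c{s}{\i}k}

\begin{document}
\title{Comparing Order Patterns in Queuing Systems with Preferred Service Completion Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In curbside pickup and similar services, some customers order days ahead and others at the last moment. We ask how the spread of this notice affects operating costs. We use the model of \CI, in which every job has a due date, early service has a linear cost, and jobs in excess of capacity are outsourced. Demand comes from independent, identically distributed customer groups, each with a fixed notice; Poisson and compound Poisson arrivals are included. For every capacity, planning horizon and pair of costs, we show that the optimal long-run average cost does not increase when the notice distribution increases in the increasing concave order. No other ranking of notice distributions holds across all such systems. In particular, for a given mean notice, the least variable pattern is cheapest. The proof rests on an exchange theorem for orders with nested service windows. The same theorem proves the conjecture of Das, Jenkins and Sengupta that, for a given mean, constant deadlines minimize the loss ratio of the $M/M/1$ queue under preemptive earliest-deadline-first service.
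\end{abstract}

\section{Introduction}

A retailer that offers scheduled pickup has some influence over how early its customers order. It can open the calendar further ahead, impose a cutoff, or reward early booking. Notice is useful for two reasons: it reveals a coming peak, and it supplies work that can be done before the peak arrives. These levers affect different customers, however. A longer calendar adds notice for those who already plan ahead, while a cutoff adds it for those who do not. Choosing between them requires comparing whole distributions of notice.

\CI\ (2020) model such a service as a discrete-time queue. A job is due between $0$ and $K-1$ periods after it arrives, and $M$ jobs can be served per period at no cost. Early service costs $c_e$ per job and period, and outsourcing costs $c_o$ per job. They call the distribution of notice the \emph{load} of the system, and they compute optimal costs for equal, front-loaded and back-loaded patterns with $K\le5$. Their experiments lead to the question studied here. \emph{When is one load pattern at least as cheap as another, whatever the capacity and the costs?} For example, is it better for everyone to give two periods of notice, or for half of the customers to give none and half to give four?

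The answer is not evident. A mix of short and long notice brings more surprises, but it also gives a longer view of the future and a stock of work that can be moved far. Neither pattern is better on every sample path. Moreover, the costs being compared are the values of two Markov decision processes whose state spaces grow exponentially in $K$.

We answer the question when demand comes from independent, identically distributed customer groups, which includes Poisson arrivals. We first show that if two orders have the same size distribution and one service window lies inside the other, exchanging their due dates cannot raise the optimal expected cost (Theorem~\ref{Thm:exchange}). We deduce that one load pattern is at least as cheap as another in all of these systems exactly when it is larger in the increasing concave order (Theorem~\ref{Thm:order}). Thus a common notice of two periods is never worse than the mix above. For $0<c_e\le c_o$, the cost ratio between patterns with the same mean can approach $c_o/c_e$ (Proposition~\ref{Pro:gap}). Finally, we carry the comparison over to continuous-time queues with Poisson arrivals and deadlines (Theorem~\ref{Thm:edf}).

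Section 2 reviews related work and Section 3 formulates the problem. Section 4 proves the exchange theorem, and Section 5 uses it to compare load patterns. Section 6 treats earliest-deadline-first queues, and Section 7 concludes. The lemmas are proved in Appendix A.

\section{Literature Review}

Our question connects capacity allocation, inventory control with advance demand information, and real-time queues. \CI\ (2020) prove that a threshold policy is optimal for $K=2$ and design heuristics for longer horizons. Boran et al.\ (2024) add admission control and customer classes. These papers concentrate on finding a good policy for a given arrival pattern.

In inventory theory, Hariharan and Zipkin (1995) show that demand lead times help in the same way that supply lead times hurt. Song (1994) studies the effect of variable supply lead times in a base-stock model. \"Ozer and Wei (2004) characterize optimal policies with limited capacity and advance orders, and Wijngaard and Karaesmen (2007) establish the optimality of order base-stock policies when the customer lead time is short. Wang and Toktay (2008) allow early delivery. They observe that heterogeneous lead times make orders cross, and they treat that case by approximation. We know of no variability ordering of demand lead times for an optimally controlled system with limited capacity.

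When $c_e=0$, the problem becomes a queue with deadlines, for which earliest-deadline-first (EDF) service is optimal (Panwar and Towsley 1988, Kruk et al.\ 2011). Moyal (2007) compares service disciplines in the convex order for a fixed input. Kruk et al.\ (2011) show that, in the heavy-traffic limit, the work lost under EDF depends on the deadline distribution only through its mean. In the first-come-first-served $M/M/1$ queue, constant deadlines minimize the loss ratio for a given mean (Movaghar 2006). Das et al.\ (2011) conjecture the same for EDF on the basis of simulations. To our knowledge, this conjecture has remained open.

Several of our tools are standard. Feasibility is expressed by the interval conditions of Horn (1974). Lemmas~\ref{Lem:lattice} and~\ref{Lem:mono} are instances of translation submodularity (Murota 2003) and monotone comparative statics (Topkis 1998). Pairing an outcome with its transpose is a familiar device in stochastic comparison (Shanthikumar and Yao 1991), and Lemma~\ref{Lem:moves} is a form of the transfer principle for majorization (Marshall et al.\ 2011). The new step is the construction in Theorem~\ref{Thm:exchange}, which recombines the schedules of two paired outcomes without using future information.

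Our results therefore go beyond earlier work in three respects. (i) They compare optimal costs for arbitrary horizons and capacities, with positive early service costs. (ii) They identify the exact order on load patterns. (iii) They rank EDF losses at every traffic intensity and for all comparable deadline distributions.

\section{Problem Formulation}

At the start of period $t$, a number $a_j^t$ of jobs arrive that are due in period $t+j$, for $0\le j<K$. We call $j$ their \emph{notice}. A job takes one unit of capacity and must be served between its arrival and its due date, inclusive. If $y_j$ jobs with $j$ periods remaining are served in a period, the cost of that period is
\begin{equation}\label{Eq:cost}
c_o\Big(\sum_j y_j-M\Big)^++c_e\sum_j jy_j ,\qquad c_o,c_e\ge0 .
\end{equation}
Policies know the arrival distributions but not the future arrivals. \CI\ use overtime only for jobs that are due at once. This restriction does not change the optimal cost, because postponing an early overtime job to its due date saves at least $c_o$ now and adds at most $c_o$ later.

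Let $\nu$ be a distribution on the nonnegative integers with finite mean $\bar\nu$. A \emph{load vector} is a nonzero vector $q=(q_0,\dots,q_{K-1})\ge0$. We assume that the $a_j^t$ are independent over $j$ and $t$, and that $a_j^t$ has the convolution power $\nu^{*q_j}$ as its distribution. We allow two cases.
\begin{itemize}
\item[(G)] The distribution $\nu$ is arbitrary and the $q_j$ are integers. There are then $q_j$ independent customer groups with notice $j$, each with demand distribution $\nu$.
\item[(P)] The distribution $\nu$ is compound Poisson and the $q_j$ are real. In particular, Poisson arrivals with rates $\lambda q_j$ are covered.
\end{itemize}
We write $|q|=\sum_jq_j$, so that $\lambda=\bar\nu|q|$ jobs arrive per period on average. The mean notice is $\sum_jjq_j/|q|$. The optimal long-run average cost, starting from an empty system, is denoted by $g(q)$. Vectors with different horizons are compared by padding with zeros.

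Define
\[
\psi_q(k)=\sum_j(k-j)^+q_j ,
\]
and write $q\succeq q'$ if $|q|=|q'|$ and $\psi_q(k)\le\psi_{q'}(k)$ for all integers $k\ge1$. This is the \emph{increasing concave order}. It suffices to check $k\le K-1$. When the mean notices are equal, it says that $q'$ is a mean-preserving spread of $q$.

We also need a finite, nonstationary version of the model. A \emph{finite system} has periods $1,\dots,T$, capacities $M_1,\dots,M_T\in\{0,1,\dots\}$ in place of $M$, and finitely many \emph{orders}. Each order has a fixed \emph{window} $[r,d]\subseteq[1,T]$ and a random \emph{size}, which is a number of jobs that arrive in period $r$ and are due in period $d$. Sizes are independent, have finite means, and are revealed on arrival. The numbers of waiting jobs by due date form a Markov state. Hence a policy gains nothing from randomizing, or from seeing how jobs with the same window are divided among orders.

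Let $V_n(q)$ be the optimal expected total cost of the finite system formed by the arrivals of periods $1,\dots,n$.

\begin{Lemma}\label{Lem:basic}
(a) In a finite system, replacing a size $\xi$ by $\min\{\xi,A\}$, for an integer $A\ge0$, lowers the optimal cost by an amount between $0$ and $c_o\E(\xi-A)^+$. The case $A=0$ deletes the order.
(b) With constant capacity, $g(q)=\lim_{n\to\infty}V_n(q)/n$.
\end{Lemma}

\noindent\textbf{Example.} Let $M=1$, and consider two orders with the nested windows $[1,3]$ and $[2,2]$. Exchanging their due dates gives $[1,2]$ and $[2,3]$, so the notices $2$ and $0$ both become $1$. If the sizes are $(3,0)$, the exchange raises the least number of outsourced jobs from zero to one. If they are $(0,3)$, it lowers that number from two to one. The harm on one outcome is thus offset on the transposed outcome. The difficulty for $c_e>0$ is that the action in period $1$ must be chosen before the second size is known.

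\section{Monotonicity of the Optimal Cost}

This section shows that the offset in the example is always available. We work with a finite system and, until Theorem~\ref{Thm:exchange}, assume that the sizes are bounded. The sample space is then the finite product of their supports.

For $0\le s<e\le T$, let $N(s,e)$ be the number of jobs that arrive after period $s$ and are due by period $e$.

\begin{Lemma}\label{Lem:edd}
Fix the sizes and nonnegative integers $u_1,\dots,u_T$. In each period $t$, serve as many waiting jobs as possible, up to $u_t$, in order of due date, and drop jobs whose due dates pass. No schedule with these capacities drops fewer jobs. If a job is dropped, then $N(s,e)>u_{s+1}+\dots+u_e$ for some $s<e$.
\end{Lemma}

This lets us describe a policy by its cumulative output. A \emph{plan} is an integer-valued process $U_0=0,U_1,\dots,U_T$ such that $U_t$ depends only on the sizes revealed by period $t$, and
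\begin{equation}\label{Eq:hall}
U_e-U_s\ge N(s,e)\qquad\text{for all }0\le s<e\le T .
\end{equation}
Define
\[
C(U)=\sum_{t=1}^T\big\{c_o(U_t-U_{t-1}-M_t)^++c_eU_t\big\}.
\]

\begin{Lemma}\label{Lem:plan}
The optimal expected cost equals $\min_U\E\,C(U)-c_e\sum_{t=1}^T\E N(0,t)$, where the minimum is over plans and is attained.
\end{Lemma}

The next two lemmas give the properties of plans that we need.

\begin{Lemma}\label{Lem:lattice}
Let $X$ and $Y$ be sequences with $X_0=Y_0=0$, let $\kappa\ge0$, and set
\begin{equation}\label{Eq:PQ}
P_t=\max\{X_t,\,Y_t-\kappa\},\qquad Q_t=\min\{X_t+\kappa,\,Y_t\}.
\end{equation}
For all $s<e$, both $P_e-P_s$ and $Q_e-Q_s$ lie between $X_e-X_s$ and $Y_e-Y_s$. Moreover, $C(P)+C(Q)\le C(X)+C(Y)$.
\end{Lemma}

\begin{Lemma}\label{Lem:mono}
For any given order, there is an optimal plan in which every $U_t$ is nondecreasing in the size of that order when the other sizes are held fixed.
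\end{Lemma}

We can now prove the exchange theorem.

\begin{Theorem}\label{Thm:exchange}
In a finite system, suppose that two orders have identically distributed sizes and windows $[r_1,d_2]$ and $[r_2,d_1]$, where $r_1<r_2\le d_1<d_2$. Replacing these windows by $[r_1,d_1]$ and $[r_2,d_2]$ does not increase the optimal expected cost.
\end{Theorem}

\begin{proof}
By Lemma~\ref{Lem:basic}(a), we may truncate all sizes at a common level and let that level tend to infinity. So assume that the sizes are bounded. Call the order placed at $r_1$ the first order and the order placed at $r_2$ the second. The exchange does not alter when any size is revealed. It also leaves $\E N(0,t)$ unchanged, because the two sizes have the same mean. By Lemma~\ref{Lem:plan}, it suffices to turn an optimal plan $U$ of the original system into a plan $\tilde U$ of the new system with $\E\,C(\tilde U)\le\E\,C(U)$. We choose $U$ nondecreasing in the first size, by Lemma~\ref{Lem:mono}.

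\emph{Construction.} Fix the sizes of all other orders, and let $B(s,e)$ be their contribution to $N(s,e)$. For values $\alpha\ge\beta$, let $X$ be the path of $U$ when the first and second sizes are $(\alpha,\beta)$. Let $Y$ be its path when they are $(\beta,\alpha)$. Neither size is known before $r_1$, and only the first is known before $r_2$. Therefore
\begin{equation}\label{Eq:XY}
X_t=Y_t\quad(t<r_1),\qquad X_t\ge Y_t\quad(t<r_2).
\end{equation}
For $e\ge d_1$, define
\[
F(e)=\max_{0\le s<r_1}\{Y_s+B(s,e)\},\qquad G(e)=\max_{0\le s<r_2}\{Y_s+B(s,e)\}.
\]
Their difference is
\[
G(e)-F(e)=\Big(\max_{r_1\le s'<r_2}\ \min_{0\le s<r_1}\big\{Y_{s'}-Y_s-[B(s,e)-B(s',e)]\big\}\Big)^+ .
\]
The term in square brackets counts the other jobs that arrive in periods $s+1,\dots,s'$ and are due by $e$. It is nondecreasing in $e$, and it is known before period $r_2$. Set $\kappa=G(d_2)-F(d_2)\ge0$. Then $\kappa$ is known in period $r_2$, and
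\begin{equation}\label{Eq:kappa}
\kappa\le G(e)-F(e)\quad(d_1\le e\le d_2),\qquad \kappa\ge G(e)-F(e)\quad(e\ge d_2).
\end{equation}
With $P$ and $Q$ as in \eqref{Eq:PQ}, let $\tilde U=P$ on the outcome $(\alpha,\beta)$ and $\tilde U=Q$ on the outcome $(\beta,\alpha)$. This is consistent when $\alpha=\beta$, since then $P=Q=X=Y$.

\emph{Information.} For $t<r_2$, \eqref{Eq:XY} gives $P_t=X_t$ and $Q_t=Y_t$. Hence $\tilde U_t=U_t$ on every outcome. For $t\ge r_2$, both sizes are known, so $X_t$, $Y_t$ and $\kappa$ can be computed from the sizes revealed by period $t$. Thus $\tilde U$ uses no future information.

\emph{Feasibility.} Condition \eqref{Eq:hall} requires the increment of a path over $(s,e]$ to exceed $B(s,e)$ by at least the amount shown below.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Original system}&\multicolumn{2}{c}{New system}\\
Interval&$X$&$Y$&$P$&$Q$\\
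\midrule
$s\ge r_2$ or $e<d_1$&$0$&$0$&$0$&$0$\\
$s<r_1$, \ $d_1\le e<d_2$&$\beta$&$\alpha$&$\alpha^{\dagger}$&$\beta$\\
$s<r_1$, \ $e\ge d_2$&$\alpha+\beta$&$\alpha+\beta$&$\alpha+\beta$&$\alpha+\beta$\\
$r_1\le s<r_2$, \ $d_1\le e<d_2$&$\beta$&$\alpha$&$0$&$0$\\
$r_1\le s<r_2$, \ $e\ge d_2$&$\beta$&$\alpha$&$\beta$&$\alpha^{\dagger}$\\
\bottomrule
\end{tabular}
\end{center}
Every unmarked requirement on $P$ or $Q$ is met by both $X$ and $Y$, and so it holds by Lemma~\ref{Lem:lattice}. Only the two marked entries remain.

Let $s<r_1$ and $d_1\le e<d_2$. The second and fourth rows give $Y_e\ge G(e)+\alpha$. By \eqref{Eq:kappa} and $P_s=Y_s$,
\[
P_e\ge Y_e-\kappa\ge G(e)+\alpha-\kappa\ge F(e)+\alpha\ge P_s+B(s,e)+\alpha .
\]
Now let $r_1\le s<r_2$ and $e\ge d_2$. The third row and \eqref{Eq:XY} give $X_e\ge F(e)+\alpha+\beta$. By \eqref{Eq:kappa},
\[
X_e+\kappa\ge G(e)+\alpha\ge Y_s+B(s,e)+\alpha .
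\]
The fifth row gives the same lower bound for $Y_e$. Since $Q_s=Y_s$, we obtain $Q_e\ge Q_s+B(s,e)+\alpha$. Hence $\tilde U$ is a plan of the new system.

\emph{Cost.} Given the other sizes, the outcomes $(\alpha,\beta)$ and $(\beta,\alpha)$ are equally likely. Averaging the inequality $C(P)+C(Q)\le C(X)+C(Y)$ of Lemma~\ref{Lem:lattice} yields $\E\,C(\tilde U)\le\E\,C(U)$.
\end{proof}

\section{Comparison of Load Patterns}

To pass from two orders to a stationary system, we use two moves on load vectors. Each has a mass $\delta>0$.
\begin{itemize}
\item[(A)] Move $\delta$ from notice $i$ to notice $i+1$.
\item[(B)] For some $j\ge i+2$, move $\delta$ from $i$ to $i+1$ and move $\delta$ from $j$ to $j-1$.
\end{itemize}

\begin{Lemma}\label{Lem:moves}
If $q\succeq q'$, then at most $K-1$ moves transform $q'$ into $q$ through load vectors. If $q$ and $q'$ are integer vectors, the masses can be taken to be integers.
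\end{Lemma}

The converse direction uses systems in which orders rarely overlap.

\begin{Lemma}\label{Lem:light}
Let $M=1$, fix $q$ and an integer $k\ge1$, and let $\nu$ be the law of $k+1$ times a Poisson variable with mean $\varepsilon$. As $\varepsilon\to0$,
\[
g(q)=\varepsilon\sum_jq_jf(j)+O(\varepsilon^2),\qquad\text{where } f(j)=c_o(k-j)^++\sum_{i=1}^{\min\{k,j\}}\min\{ic_e,c_o\}.
\]
\end{Lemma}

\begin{Theorem}\label{Thm:order}
Let $q$ and $q'$ be load vectors with $|q|=|q'|$.
\begin{itemize}
\item[(i)] If $q\succeq q'$, then $g(q)\le g(q')$ for all $M$, $c_e$, $c_o$ and $\nu$, in both cases (G) and (P). Moreover, for every $n$ and every sequence of capacities,
\begin{equation}\label{Eq:finite}
V_n(q)\le V_n(q')+2(K-1)c_o\lambda .
\end{equation}
\item[(ii)] If $q\not\succeq q'$, then $g(q)>g(q')$ in some system with $M=1$, positive costs and compound Poisson arrivals.
\end{itemize}
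\end{Theorem}

\begin{proof}
(i) By Lemma~\ref{Lem:moves} and Lemma~\ref{Lem:basic}(b), it suffices to show that one move raises $V_n$ by at most $2c_o\bar\nu\delta$, which is at most $2c_o\lambda$.

Consider move (B). In each period $t\le n$, split off an independent order $\xi_t$ from the arrivals with notice $j$, and an independent order $\eta_t$ from those with notice $i$. Both have size distribution $\nu^{*\delta}$. Delete $\xi_n$ and $\eta_1$, which does not raise the cost. For $t<n$, the window $[t,t+j]$ of $\xi_t$ strictly contains the window $[t+1,t+1+i]$ of $\eta_{t+1}$ at both ends. Apply Theorem~\ref{Thm:exchange} to these $n-1$ pairs in turn. Afterwards $\xi_t$ has notice $i+1$, $\eta_{t+1}$ has notice $j-1$, and the cost has not increased. Finally, add an order with notice $i+1$ in period $n$ and an order with notice $j-1$ in period $1$, each with size distribution $\nu^{*\delta}$. This produces the arrivals of the new load vector. By Lemma~\ref{Lem:basic}(a), it adds at most $2c_o\bar\nu\delta$.

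For move (A), split off only the $\eta_t$ and delete $\eta_1$. Let each remaining $\eta_t$ arrive one period earlier with the same due date. This cannot raise the cost, since a policy may ignore the order for one period. Adding one order with notice $i+1$ in period $n$ completes the move, at a cost of at most $c_o\bar\nu\delta$.

(ii) Choose $k$ with $\psi_q(k)>\psi_{q'}(k)$, and take $c_o=1$ in Lemma~\ref{Lem:light}. As $c_e\to0$, the sum $\sum_jq_jf(j)$ tends to $\psi_q(k)$, and likewise for $q'$. Choosing $c_e>0$ small, and then $\varepsilon$ small, gives $g(q)>g(q')$.
\end{proof}

\begin{Corollary}\label{Cor:extreme}
Among load vectors with a given total and mean notice $m$, the one supported on $\{\lfloor m\rfloor,\lceil m\rceil\}$ minimizes $g$. In case (P), the one supported on $\{0,K-1\}$ maximizes $g$.
\end{Corollary}

\begin{proof}
The function $x\mapsto(k-x)^+$ is convex, and it is linear between consecutive integers. Jensen's inequality gives $\psi_q(k)\ge|q|(k-m)^+$, with equality for the first vector. That vector is integer in case (G), since $|q|$ and $m|q|$ are. Bounding the function by its chord on $[0,K-1]$ shows that the second vector maximizes every $\psi_q(k)$. Now apply Theorem~\ref{Thm:order}.
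\end{proof}

The next result shows that the spread of notice can matter as much as its mean.

\begin{Proposition}\label{Pro:gap}
Let $0<c_e\le c_o$. If $|q|=|q'|$, then $g(q')\le(c_o/c_e)\,g(q)$. The constant cannot be improved over all horizons and distributions $\nu$, even when $M=1$ and both vectors have mean notice one.
\end{Proposition}

\begin{proof}
From period $K$ on, the number $Z$ of jobs due in a period has law $\nu^{*|q|}$ under both vectors. At least $(Z-M)^+$ of these jobs are early or outsourced, and each of those costs at least $c_e$. Never serving early costs $c_o\E(Z-M)^+$ per period. So both optimal costs lie between $c_e\E(Z-M)^+$ and $c_o\E(Z-M)^+$.

For sharpness, let $q$ have unit mass at $1$. Let $q'$ have mass $1/(K-1)$ at $K-1$ and the remaining mass at $0$. With $k=1$ in Lemma~\ref{Lem:light}, we have $f(0)=c_o$ and $f(j)=c_e$ for $j\ge1$. As $\varepsilon\to0$, the ratio $g(q')/g(q)$ tends to $((K-2)c_o+c_e)/((K-1)c_e)$. This tends to $c_o/c_e$ as $K\to\infty$.
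\end{proof}

Theorem~\ref{Thm:order} also ranks patterns with different horizons. \CI\ take $q_j$ proportional to $1$ for equal load (EL), to $(K-j)^2$ for front-loaded systems (FL), and to $(j+1)^2$ for back-loaded systems (BL). Table~\ref{Tab:patterns} shows three pairs in which the shorter horizon dominates. Under Poisson arrivals, it is therefore at least as cheap for every arrival rate, capacity and pair of costs. None of these pairs is ranked by the usual stochastic order.

\begin{table}[ht]
\centering
\caption{In each pair, the first pattern dominates the second. The last column is the optimal cost reported by \CI\ for $M=1$, $c_e=10$, $c_o=20$ and Poisson arrivals truncated at $A=2$.}
\label{Tab:patterns}
\begin{tabular}{lccccc}
\toprule
Pattern&$\psi_q(1)$&$\psi_q(2)$&$\psi_q(3)$&$\psi_q(4)$&Reported cost\\
\midrule
EL, $K=3$&0.333&1.000&2.000&3.000&1.16\\
FL, $K=5$&0.455&1.200&2.109&3.091&1.22\\
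\midrule
BL, $K=3$&0.071&0.429&1.429&2.429&0.95\\
EL, $K=4$&0.250&0.750&1.500&2.500&1.13\\
\midrule
BL, $K=4$&0.033&0.200&0.667&1.667&0.95\\
EL, $K=5$&0.200&0.600&1.200&2.000&1.11\\
\bottomrule
\end{tabular}
\end{table}

The reported costs agree with the ranking, but they are only an illustration. Truncating each Poisson stream separately changes the total demand from one pattern to another, so the theorem does not apply to those instances literally. With the severe truncation $A=1$, some reported rankings are reversed.

Independence across notices cannot simply be dropped. Let $M=1$ and $c_e=0$, and let customers arrive in rare parties of three. If everyone gives one period of notice, an isolated party has one job outsourced. If each member independently gives zero or two periods with equal probability, the expected number is $\frac38\cdot1+\frac18\cdot2=\frac58$. The spread helps here because it breaks up the party.

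\section{Application to Earliest-Deadline-First Queues}

Consider a single server with Poisson arrivals of rate $\lambda$. Customers have i.i.d.\ service times with finite positive mean. They also have i.i.d.\ relative deadlines, distributed as a variable $D>0$ with finite mean. Arrivals, service times and deadlines are mutually independent. Service is preemptive-resume EDF, and a customer whose service is incomplete at the deadline is lost. The queue regenerates whenever all deadlines have expired, so long-run loss fractions exist at every traffic intensity.

\begin{Theorem}\label{Thm:edf}
Suppose that $\E(x-D)^+\le\E(x-D')^+$ for all $x\ge0$.
\begin{itemize}
\item[(a)] With exponential service times, the long-run fraction of customers lost is no larger under $D$ than under $D'$.
\item[(b)] With general service times, the long-run fraction of work lost is no larger under $D$ than under $D'$.
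\end{itemize}
\end{Theorem}

\begin{proof}
We treat both parts together. A customer has a window, from arrival to deadline, and a size $\sigma$. Capacity is supplied by a stationary measure $\Gamma$ of intensity $\gamma$ that is independent of the customers. In (b), $\sigma$ is the service time and $\Gamma$ is Lebesgue measure. In (a), memorylessness lets us take $\sigma=1$ and let $\Gamma$ be a Poisson process at the service rate. Each of its points completes the customer then in service.

Let $L_T$ be the total size lost when arrivals stop at time $T$. It differs from the amount lost by time $T$ by at most the total size of the customers whose windows contain $T$. That quantity has mean at most $\lambda\,\E D\,\E\sigma$. Hence the loss fraction is $\lim_{T\to\infty}\E L_T/(\lambda T\,\E\sigma)$.

On every realization, $L_T$ is the least loss over all allocations of $\Gamma$ to the windows. Indeed, let $e$ be the time of the last loss. Let $[s,e]$ be the longest interval ending at $e$ throughout which some customer with deadline at most $e$ is present. All capacity and all losses in this interval belong to customers whose windows lie inside it, so no allocation loses less of their size. Repeating the argument before time $s$ gives disjoint intervals that account for all losses.

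Changing one customer's window therefore changes $L_T$ by at most that customer's size. Replacing $D$ by $\min\{D,R\}$ changes the loss fraction by at most $\mathbb P(D>R)$, and the same operation on both deadlines preserves the hypothesis. So we may assume that $D$ and $D'$ are bounded.

Divide time into periods of length $h$, take $T=nh$, and enlarge each window to the union of the periods that it meets. In (b), also round each size down to a multiple of $h$. The enlargement lowers the least loss by at most the sum, over customers, of the capacity in the added pieces. This has mean at most $2\gamma h$ per customer. Rounding lowers it by at most $h$ per customer. The least loss $L_T^h$ of the modified system thus satisfies
\begin{equation}\label{Eq:disc}
0\le \E L_T-\E L_T^h\le(2\gamma+1)h\lambda T .
\end{equation}

The modified system is a finite system with $c_e=0$ and $c_o=1$. In (a), each customer is one job and $M_t$ is the number of points of $\Gamma$ in period $t$. In (b), a job is $h$ units of work and $M_t=1$. The rule of Lemma~\ref{Lem:edd} uses no future information and attains the least loss on every realization. The interval bounds in its proof apply to fractional allocations as well. Hence, given the capacities, the expectation of $L_T^h$ is $V_n$ in (a) and $hV_n$ in (b).

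A customer's notice is $J=\lfloor W+D/h\rfloor$, where $W$ is uniform on $[0,1)$ and independent of $D$ and $\sigma$. By Poisson marking, the arrivals are of type (P) with $q_j=\mathbb P(J=j)$, and $\nu$ does not depend on the deadline distribution. Given $D$, the variable $J$ lies in $\{\lfloor D/h\rfloor,\lceil D/h\rceil\}$ and has mean $D/h$. For integer $k$, it follows that
\[
\psi_q(k)=\E(k-D/h)^+ .
\]
So the load vectors of $D$ and $D'$ satisfy $q\succeq q'$. Apply \eqref{Eq:finite} conditionally on the capacities, noting that its additive constant depends on neither $n$ nor the capacities. Take expectations, divide by $\lambda T\,\E\sigma$, and let $n\to\infty$. By \eqref{Eq:disc}, the desired inequality holds up to an error $O(h)$. Letting $h\to0$ completes the proof.
\end{proof}

By Jensen's inequality, the constant $m=\E D$ dominates $D$ in the sense of Theorem~\ref{Thm:edf}. With constant deadlines, EDF is first-come-first-served. For service rate $\mu$, the loss ratio of that queue is the right side of \eqref{Eq:barrer} below (Barrer 1957). This proves the conjecture of Das et al.\ (2011) for EDF.

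\begin{Corollary}
In the $M/M/1$ queue under preemptive EDF, with deadlines to the end of service that have mean $m$,
\begin{equation}\label{Eq:barrer}
\text{fraction of customers lost}\ \ge\ \frac{\mu-\lambda}{\mu e^{(\mu-\lambda)m}-\lambda},
\end{equation}
where the right side is read as $1/(1+\mu m)$ if $\lambda=\mu$. Constant deadlines attain the bound.
\end{Corollary}

\section{Conclusion}

We have characterized when one pattern of advance orders is at least as cheap as another in a queue with preferred completion times. For independent, identically distributed customer groups, the criterion is the increasing concave order. It can be checked with $K-1$ linear inequalities and does not require solving the Markov decision process. In practical terms, taking a period of notice from early bookers and giving it to equally many late bookers never raises the optimal cost, provided that the move narrows the gap between them.

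Several questions remain. Our converse uses orders of several jobs, so additional rankings may hold for unit Poisson arrivals. The proof relies on an early service cost that is linear and common to all customers, and it would be useful to know what survives with several classes. Finally, Das et al.\ (2011) make a second conjecture for EDF with early discarding of jobs that cannot finish on time. That discipline uses the service times, and our argument does not cover it.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barrer, D.Y. (1957). Queuing with impatient customers and ordered service. \emph{Operations Research} 5, 650--656.

Boran, M., B. \c{C}avdar, T. I\c{s}{\i}k (2024). Capacity allocation in service systems with preferred delivery times and multiple customer classes. \emph{IISE Transactions} 56, 762--776.

\c{C}avdar, B., T. I\c{s}{\i}k (2020). Capacity allocation in queuing systems with preferred service completion times. arXiv:2005.12499.

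Das, S., L. Jenkins, D. Sengupta (2011). Comparison of loss ratios of different scheduling algorithms. arXiv:1101.1466.

Hariharan, R., P. Zipkin (1995). Customer-order information, leadtimes, and inventories. \emph{Management Science} 41, 1599--1607.

Horn, W.A. (1974). Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly} 21, 177--185.

Kruk, \L., J. Lehoczky, K. Ramanan, S. Shreve (2011). Heavy traffic analysis for EDF queues with reneging. \emph{Annals of Applied Probability} 21, 484--545.

Marshall, A.W., I. Olkin, B.C. Arnold (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.

Movaghar, A. (2006). On queueing with customer impatience until the end of service. \emph{Stochastic Models} 22, 149--173.

Moyal, P. (2007). Convex comparison of service disciplines in real time queues. arXiv:0704.2885.

Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.

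\"Ozer, \"O., W. Wei (2004). Inventory control with limited capacity and advance demand information. \emph{Operations Research} 52, 988--1000.

Panwar, S.S., D. Towsley (1988). On the optimality of the STE rule for multiple server queues that serve customers with deadlines. Technical report, University of Massachusetts.

Shanthikumar, J.G., D.D. Yao (1991). Bivariate characterization of some stochastic order relations. \emph{Advances in Applied Probability} 23, 642--659.

Song, J.-S. (1994). The effect of leadtime uncertainty in a simple stochastic inventory model. \emph{Management Science} 40, 603--613.

Topkis, D.M. (1998). \emph{Supermodularity and Complementarity}. Princeton University Press.

Wang, T., B.L. Toktay (2008). Inventory management with advance demand information and flexible delivery. \emph{Management Science} 54, 716--732.

Wijngaard, J., F. Karaesmen (2007). Advance demand information and a restricted production capacity: on the optimality of order base-stock policies. \emph{OR Spectrum} 29, 643--660.

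\endgroup

\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{Lem:basic}]
(a) A policy for the smaller system extends to the larger one by serving the extra jobs on their due dates, at a cost of at most $c_o$ each. Conversely, a policy for the larger system can be run in the smaller one by simulating the missing jobs and omitting their service. This raises no term of \eqref{Eq:cost}.

(b) Any policy serves the arrivals of periods $1,\dots,n$ by period $n+K-1$. Treating later arrivals as randomization shows that its expected cost up to that period is at least $V_n$. Hence $g\ge\limsup V_n/n$.

For the reverse inequality, run an optimal policy for $V_n$ in successive blocks of $n$ periods. Serve the jobs left at the end of a block on their due dates. Their expected number is at most $(K-1)\lambda$ per block, so $g\le(V_n+(K-1)c_o\lambda)/n$ for every $n$.
\end{proof}

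\begin{proof}[Proof of Lemma~\ref{Lem:edd}]
Let $e$ be the last period in which a job is dropped. Let $s<e$ be the last period from which no job due by $e$ is carried into the next period, with $s=0$ if there is none. In each of the periods $s+1,\dots,e$, a job due by $e$ is left unserved. All capacity in these periods therefore goes to jobs due by $e$. Those jobs, and the jobs dropped in these periods, arrived after $s$.

Thus exactly $N(s,e)-(u_{s+1}+\dots+u_e)>0$ jobs are dropped in these periods. Every schedule drops at least that many of the jobs counted by $N(s,e)$. Repeating the argument for drops in periods up to $s$ gives disjoint intervals that account for all drops.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:plan}]
Given a deterministic policy, let $U_t$ be the number of jobs served by period $t$. Then $U$ is a plan. The difference $U_t-N(0,t)$ counts the jobs served by $t$ and due after $t$, so a job served $j$ periods early is counted for exactly $j$ values of $t$. The cost of the policy is therefore $C(U)-c_e\sum_tN(0,t)$.

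Conversely, given a plan $U$, apply Lemma~\ref{Lem:edd} with $u_t=U_t-U_{t-1}$. By \eqref{Eq:hall}, these numbers are nonnegative and no job is dropped. The resulting policy serves at most $u_t$ jobs in each period $t$, so its cumulative output $U'$ satisfies $C(U')\le C(U)$. There are finitely many deterministic policies, so the minimum is attained.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:lattice}]
Let $\phi(z)=(z-\kappa)^+$. Then $P=X+\phi(Y-X)$ and $Q=Y-\phi(Y-X)$. Since $\phi$ is nondecreasing and $1$-Lipschitz, for each $s<e$ there is $\theta\in[0,1]$ such that
\begin{align*}
P_e-P_s&=(1-\theta)(X_e-X_s)+\theta(Y_e-Y_s),\\
Q_e-Q_s&=\theta(X_e-X_s)+(1-\theta)(Y_e-Y_s).
\end{align*}
This proves the first claim. Taking $s=e-1$ and using convexity shows that the overtime terms of $C(P)+C(Q)$ are at most those of $C(X)+C(Y)$. The linear terms are equal because $P+Q=X+Y$.
\end{proof}

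\begin{proof}[Proof of Lemma~\ref{Lem:mono}]
Choose an optimal plan $U$ that minimizes $\E\sum_tU_t$. One exists because plans are nonnegative and integer-valued on a finite sample space. Let the given order arrive in period $r$, and let $\alpha>\beta$ be two possible sizes. Let $X$ and $Y$ be the plan at these sizes, viewed as functions of the other sizes. Then $X_t=Y_t$ for $t<r$. Define $P=\max\{X,Y\}$ and $Q=\min\{X,Y\}$.

We claim that $P$ satisfies \eqref{Eq:hall} at size $\alpha$ and that $Q$ satisfies it at size $\beta$. For $s\ge r$, the constraint does not involve the given order, and Lemma~\ref{Lem:lattice} with $\kappa=0$ applies. For $s<r$, the four paths agree at $s$. Then $P_e\ge X_e$ gives the constraint at $\alpha$. Both $X$ and $Y$ meet the weaker constraint at $\beta$, so $Q$ does too.

Replacing $X$ by $P$, or $Y$ by $Q$, changes nothing before period $r$, and the size is known from period $r$ on. Each replacement therefore yields a plan. Optimality gives $\E\,C(P)\ge\E\,C(X)$, where the expectation is over the other sizes. Lemma~\ref{Lem:lattice} then gives $\E\,C(Q)\le\E\,C(Y)$. So replacing $Y$ by $Q$ yields another optimal plan. Since $Q\le Y$, the choice of $U$ forces $Q=Y$, that is, $Y\le X$.
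\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:moves}]
Let $\Delta(k)=\psi_{q'}(k)-\psi_q(k)$ for all integers $k$. This function is nonnegative, vanishes for $k\le0$, and is constant for $k\ge K-1$. It satisfies
\[
\Delta(k+1)-2\Delta(k)+\Delta(k-1)=q'_k-q_k .
\]
If $q\ne q'$, choose a maximal run $i<k<j$ on which $\Delta$ is positive, allowing $j=\infty$. Then $0\le i\le K-2$, and $j\le K-1$ if $j$ is finite. Let $\delta$ be the minimum of $\Delta$ on the run. Since $\Delta(i)=0$, the identity gives $q'_i\ge\Delta(i+1)\ge\delta$. Likewise, $q'_j\ge\delta$ if $j$ is finite.

Apply move (A) to $q'$ if $j=\infty$, and move (B) otherwise. This lowers $\Delta$ by $\delta$ on the run and leaves it unchanged elsewhere. So $\Delta$ stays nonnegative, and the number of positive values among $\Delta(1),\dots,\Delta(K-1)$ decreases. After at most $K-1$ moves, $\Delta$ vanishes and the vectors agree. For integer vectors, $\Delta$ and $\delta$ are integers throughout.
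\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:light}]
View the arrivals as orders of $k+1$ jobs, with a Poisson number of mean $\varepsilon q_j$ having notice $j$ in each period. The least cost of such an order in an otherwise empty system is $f(j)$. One job is served on time, and the $i$th additional job is either outsourced or, if $i\le j$, served $i$ periods early.

The function $u\mapsto(u-1)^+$ is superadditive on the nonnegative integers. Every schedule therefore costs at least the sum of these isolated costs, which gives the lower bound. For the upper bound, let each order follow its isolated optimal schedule. This adds at most $(k+1)c_o$ for each order whose window meets the window of another order. Such orders arrive at rate $O(\varepsilon^2)$.
\end{proof}

\end{document}
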